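# The Delay of Detecting Changes in Probabilistic Deterministic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic deterministic finite automata (PDFA) with distinguishable states can be learned from a data stream, and relearned when the stream changes. The change detector proposed for this purpose can miss arbitrarily large changes. We ask whether every significant change can be noticed sooner than a new model can be learned, and find that the answer depends on the length of the strings. Suppose the current model has $n$ states, its strings carry at most $\log n+h$ bits of information, and the new source is a $\mu$-distinguishable PDFA of unknown structure. We give a detector whose delay is $\sqrt n\cdot 2^{\sqrt{h\log(1/\mu)}}$ up to lower-order factors. We prove that this is optimal, including the constant in the exponent, over a range in which the second factor grows to a fixed power of $n$. For longer strings the delay is $n^{1-o(1)}$. When $1/\mu$ is polylogarithmic, the passage from square-root to linear delay takes place at string length of order $\log^2 n/\log\log n$.

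## 1 Introduction

A system that models a data stream must build a model and must notice when that model has gone out of date. The second task looks easier, since its answer is a single bit. For distributions on $n$ points it is indeed easier: learning takes about $n$ examples and testing about $\sqrt n$.

Balle et al (2014) designed such a system for streams of strings. Its learner infers a PDFA under the usual promise that any two states generate distributions at distance at least $\mu$. Its change detector watches how often each state of the hypothesis is visited, and restarts the learner when these frequencies move. As the authors point out, very different distributions can have the same visit frequencies. The system may therefore keep a wrong model forever, even though its learner could handle the new source.

Call a detector *complete* if it notices every significant change to a $\mu$-distinguishable PDFA. Relearning continually gives a complete detector, with delay at least of order $n$. Can a complete detector be faster?

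One might expect a delay of $\sqrt n$ times a polynomial in $1/\mu$ and the string length. A wrong transition leads to a state with a visibly wrong future, so it seems enough to test all transitions together. This expectation is false, because a few strings that are already in wrong states can mask a further wrong transition. The fraction of misplaced strings can then grow by a factor of about $1/\mu$ at a time, starting from a fraction too small to observe. We show that each round of masking consumes part of the information in the string, and we determine the rate of this exchange.

Section 2 gives definitions, earlier work and our results. Section 3 describes the detector. Section 4 builds automata that mask a change, and Sections 5 and 6 use them to prove lower bounds. Section 7 concludes. Two technical proofs are deferred to the Appendix.

## 2 Our Results and Related Work

### 2.1 Notation

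Logarithms are binary unless written $\ln$. We write $\mathrm{TV}=\mathrm L_1/2$ and $\mathrm{Hel}(P,P')^2=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$, so that $\mathrm{TV}\le\mathrm{Hel}$. For distributions on $\Sigma^\star$, the prefix distance is
$$\mathrm L^{\mathrm p}_\infty(P,P')=\max_u|P(u\Sigma^\star)-P'(u\Sigma^\star)|.$$

### 2.2 PDFA and Their Parameters

At each step a PDFA emits a letter of $\Sigma$ or the end marker $\xi$, with probabilities that depend on its state. After a letter it moves according to a deterministic function $\tau$. We make $\tau$ total by directing transitions of probability zero arbitrarily. We identify a PDFA $D$ with the distribution it generates from its initial state, and write $D_q$ for the distribution generated from state $q$. Generation is assumed to stop almost surely from every state. The PDFA is *$\mu$-distinguishable* if $\mathrm L^{\mathrm p}_\infty(D_q,D_{q'})\ge\mu$ whenever $q\ne q'$.

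Throughout, $H$ is the current model. It has at most $n$ states, and the expected length generated from each state is at most $L$. The accuracy parameter is $0<\varepsilon\le1$.

**Definition 2.1.** *The model $H$ has* excess *at most $h>0$ if the strings with $H(x)<2^{-h}/n$ have total probability at most $\varepsilon/4$.*

Thus $h$ counts the bits in a typical string beyond those needed to name a state. If all strings have length at most $\ell$, then $h=\ell\log(|\Sigma|+1)+\log(4/\varepsilon)$ is a valid bound.

### 2.3 Tests and Change Detectors

A *test* knows $H$ and reads independent strings from a source $D$. With probability $1-\delta$, it must accept if $D=H$, and must raise an alarm if $D$ is a $\mu$-distinguishable PDFA with $\mathrm L_1(D,H)\ge\varepsilon$.

Tests and complete detectors are equivalent up to logarithmic factors. Suppose a test reads $T\log(1/\delta)$ strings. Following Balle et al (2014), run it on consecutive batches, with confidence parameter $6\delta/(\pi^2i^2)$ in batch $i$. The probability of ever raising a false alarm is at most $\delta$. A change at time $t$ is reported within $O(T\log(t/\delta))$ strings with probability $1-\delta$. Conversely, a detector is a test when the change occurs at time zero. We therefore state our results for tests.

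### 2.4 Related Work

Distinguishability is the basis of the PAC analyses of state merging by Ron et al (1998) and Clark and Thollard (2004). Streaming learners were given by Balle et al (2014) and, recently, by Baumgartner and Verwer (2026). The detector of Balle et al, like those of Kifer et al (2004), covers changes that move the probability of an event in a chosen family.

Agarwal et al (2025) test identity to a known stochastic language by truncating it and applying a test for finite domains. In our notation, that approach leaves a domain of up to $n2^h$ strings, so it costs about $\sqrt n\,2^{h/2}$ even with an optimal finite test. The other available approach is through learning, which costs $\widetilde O(n|\Sigma|/\varepsilon^2)$ when time is unlimited (Lemma A.2). Neither is sublinear in $n$ once $h\ge\log n$. The best lower bound we know is of order $\sqrt n$, inherited from finite domains (Paninski, 2008).

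Related problems include testing Markov chains with visible states (Wolfer and Kontorovich, 2020) and deciding between two known hidden chains (Kiefer and Sistla, 2016). Closest in spirit is the work of Canonne et al (2017) on Bayesian networks. There, testing is quadratically cheaper than learning when the graph is known. The saving can vanish when the graph is unknown, and a non-degeneracy condition restores it. Our results show that distinguishability restores the saving for PDFA only when strings are short.

We borrow several ideas. Checking where a transition leads by examining what follows it is classical in conformance testing (Chow, 1978). Reducing a test to Hellinger tests on small marginals follows Daskalakis and Pan (2017), and the finite test we call is due to Daskalakis et al (2018). Section 5 uses the principle, familiar from planted partitions (Mossel et al, 2015), that evidence of a hidden labeling lies in the cycles of a sparse graph.

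### 2.5 Our Contributions

Our first result, Theorem 3.1, is a test that reads
$$\widetilde O\left(\frac{\sqrt{n|\Sigma|(L+1)}}{\varepsilon^2\mu^{5/2}}\;2^{\sqrt{h\log(8/\mu)}}\right)$$
strings. It needs no bound on the number of states of the new source. Theorems 5.1 and 6.1 are lower bounds that hold for tests with unlimited time and memory.

To compare them, fix $|\Sigma|=4$, $\varepsilon=1/4$ and $\delta=1/3$. Let $T^\star(n,\mu,h)$ be the number of strings needed by the best test, in the worst case over models with at most $n$ states, excess at most $h$ and $L\le\log^3n$. In this definition the new source is also promised to have at most $n$ states.

**Theorem 2.2.** *Let $n\to\infty$ with $\log\log n=o(\log(1/\mu))$ and $\log(1/\mu)=o(\min\{h,\log n\})$. Put $G=\sqrt{h\log(1/\mu)}$.*

1. *If $G\le\frac1{31}\log n$, then $T^\star=\sqrt n\cdot2^{(1+o(1))G}$.*
2. *If $G\ge2\log n$, then $T^\star=n^{1+o(1)}$.*

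The underlying bounds are not asymptotic, and they also apply to larger $\mu$.

**Theorem 2.3.** *Let $\mu=(\log n)^{-c}$ for a fixed $c\ge3$, with $\Sigma,\varepsilon,\delta$ as above. If the strings of $H$ have length $o(\log^2n/\log\log n)$, then $n^{1/2+o(1)}$ strings suffice. For some $H$ with strings of length $O(\log^2n/\log\log n)$, every test needs $n/\mathrm{polylog}(n)$ strings.*

Both theorems are derived in Section 6.1.

## 3 A Complete Change Detector

We first describe the test informally. It runs $H$ on each string and cuts the string into consecutive *windows*. For each window it records the state of $H$ at the start, the window itself, and a coarse description of what follows. Early windows are tested with high accuracy, because errors made there may be amplified. Later windows need less accuracy, so they can carry more information at the same cost. The parameters are listed in Table 1.

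| Quantity | Role |
|---|---|
| $K=8/\mu$ | Amplification per window |
| $J=\lceil\sqrt{h/\log K}\rceil$ | Index of the last window |
| $\theta_0=1/n$, and $\theta_j=K^{-2j}$ for $j\ge1$ | Window thresholds |
| $\eta_j=\varepsilon^2K^{j-J-1}/(200J)$ | Test accuracies |

Table 1: Parameters of Algorithm 1

The *$(q,\theta)$-window* of $x$ is the shortest prefix $w$ of $x\xi$ that ends in $\xi$ or has $H_q(w\Sigma^\star)<\theta$. Every window extends by one symbol a prefix of probability at least $\theta$. Since $\sum_uH_q(u\Sigma^\star)\le L+1$, there are at most $(|\Sigma|+1)(L+1)/\theta$ windows.

For the coarse description, observe that the $(q,\mu/8)$-windows partition $\Sigma^\star$ into finitely many intervals of the lexicographic order. Merge consecutive intervals greedily as long as their total $H_q$-probability is at most $\mu/8$, and call the result $\Pi_q$. Each class is a single string or has probability at most $\mu/8$. Any two consecutive classes together have probability above $\mu/8$, so there are at most $17/\mu$ classes.

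**Algorithm 1:** `WindowTest`

**Input:** $H,\mu,h,\varepsilon,\delta$. **Data:** a batch of strings.

1. For each string, let $Q_0$ be the initial state of $H$. For $j=0,\dots,J$:
   - remove the $(Q_j,\theta_j)$-window $W_j$ from the front of the string;
   - set $Q_{j+1}=\tau(Q_j,W_j)$;
   - let $Y_j$ be the class in $\Pi_{Q_{j+1}}$ of the remaining string;
   - record $Z_j=(Q_j,W_j,Y_j)$.
2. For each $j$, test whether $Z_j$ has its law under $H$ or is at squared Hellinger distance at least $\eta_j$ from that law, with error probability $\delta/(J+1)$.
3. Raise an alarm if any of these tests rejects.

Once $\xi$ has been read, the state is a special value $\bot$, and all further windows and classes are trivial.

### 3.1 Analysis

**Theorem 3.1.** *`WindowTest` is a test in the sense of Section 2.3, and it reads*
$$O\left(\frac{\sqrt{n|\Sigma|(L+1)}}{\varepsilon^2\mu^{5/2}}\;2^{\sqrt{h\log K}}\;J\log\frac{J+1}\delta\right)$$
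*strings.*

Step 2 uses Theorem 1 of Daskalakis et al (2018). For a known distribution $P'$ on $N$ points, it distinguishes $\chi^2(P\|P')\le\eta/4$ from $\mathrm{Hel}(P,P')^2\ge\eta$ with $O(\sqrt N/\eta)$ samples from $P$ and error probability $1/3$. Repetition reduces the error in the usual way.

We need two simple facts about distances.

**Lemma 3.2.**

1. *For every distribution $P$ on $\Sigma^\star$, we have $\mathrm L^{\mathrm p}_\infty(P,H_q)\le e+\mu/4$, where $e$ is the $\mathrm{TV}$ distance between the laws that $P$ and $H_q$ induce on $\Pi_q$.*
2. *Let $P,P'$ be laws of a pair $(C,Y)$, with conditional laws $P_c,P'_c$ specified for all $c$. Then $\mathbb E_{c\sim P}\,\mathrm{TV}(P_c,P'_c)^2\le4\,\mathrm{Hel}(P,P')^2$.*

*Proof.* The set $u\Sigma^\star$ is an interval. It therefore lies between two unions of classes that differ by at most two classes, neither of which is a singleton. This proves the first claim.

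For the second, let $P''$ have the first marginal of $P$ and the conditional laws of $P'$. Then $\mathbb E_{c\sim P}\,\mathrm{Hel}(P_c,P'_c)^2=\mathrm{Hel}(P,P'')^2$. The distance $\mathrm{Hel}(P'',P')$ equals the distance between the first marginals, which is at most $\mathrm{Hel}(P,P')$. Now apply the triangle inequality. ∎

Fix a $\mu$-distinguishable source $D$, and suppose that for every $j$ the laws of $Z_j$ under $D$ and $H$ are at squared Hellinger distance at most $\eta_j$. We will show that $\mathrm L_1(D,H)<\varepsilon$. Probabilities below are taken under $D$.

Let $S_j$ be the state of $D$ after $W_0\cdots W_{j-1}$, or $\bot$ if the string has ended. Define
$$\alpha_j=\min_\phi\mathbb P[S_j\ne\phi(Q_j)],$$
and let $\phi_j$ attain the minimum. This quantity measures how badly the state of $H$ predicts the state of $D$. Clearly $\alpha_0=0$. The next lemma limits its growth, whatever the length of the window.

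**Lemma 3.3.** $\alpha_{j+1}\le K\alpha_j+4K^2\eta_j$.

*Proof.* By distinguishability, for each state $q'$ of $H$ at most one state $s$ of $D$ satisfies $\mathrm L^{\mathrm p}_\infty(D_s,H_{q'})<\mu/2$. Let $\phi(q')$ be this state if it exists, and arbitrary otherwise. Put $\phi(\bot)=\bot$.

Condition on $(Q_j,W_j)=c=(q,w)$, and let $q'$ be the resulting value of $Q_{j+1}$. Define
$$a(c)=\mathbb P[S_j\ne\phi_j(q)\mid c],$$
and let $e(c)$ be the $\mathrm{TV}$ distance between the conditional law of $Y_j$ and the law induced by $H_{q'}$. Then $\mathbb E\,a=\alpha_j$, and $\mathbb E\,e^2\le4\eta_j$ by Lemma 3.2. It suffices to prove
$$\mathbb P[S_{j+1}\ne\phi(q')\mid c]\le Ka(c)+K^2e(c)^2 .$$

This is trivial if $q'=\bot$, or if $a(c)$ or $e(c)$ is at least $\mu/8$. Otherwise, let $s$ be the state that $D$ reaches from $\phi_j(q)$ on $w$. Given $c$, we have $S_{j+1}=s$ with probability at least $1-a(c)$. Windows are cut without looking ahead, so the remaining string is generated from $S_{j+1}$. Its conditional law is thus within $a(c)$ of $D_s$. By Lemma 3.2,
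$$\mathrm L^{\mathrm p}_\infty(D_s,H_{q'})\le a(c)+e(c)+\mu/4<\mu/2 .$$
Hence $s=\phi(q')$, and the conditional error probability is at most $a(c)$. ∎

**Lemma 3.4.** $\mathrm{TV}(D,H)\le\varepsilon/4+\sum_{j=0}^J(2\alpha_j+2\sqrt{\eta_j})$.

*Proof.* The law of $W_j$ given the earlier windows is determined by $(S_j,Q_j)$. Its law given only $Q_j=q$ is a mixture of such laws, in which $S_j=\phi_j(q)$ has weight $\mathbb P[S_j=\phi_j(q)\mid Q_j=q]$. These two conditional laws are therefore at expected $\mathrm{TV}$ distance at most $2\alpha_j$. By Lemma 3.2, applied to $(Q_j,W_j)$, the second is at expected distance at most $2\sqrt{\eta_j}$ from the law prescribed by $H_{Q_j}$. Coupling the windows one at a time shows that the sum in the statement bounds the distance between the two laws of $(W_0,\dots,W_J)$.

If these windows do not exhaust $x\xi$, then each was cut by its threshold, and
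$$H(x)<\prod_j\theta_j=K^{-J(J+1)}/n\le2^{-h}/n.$$
Such strings contribute at most $\varepsilon/4$ to $\mathrm{TV}(D,H)=\sum_x(H(x)-D(x))_+$. Every other string is determined by its windows. ∎

*Proof of Theorem 3.1.* Under our supposition, Lemma 3.3 gives
$$\alpha_j\le\sum_{i<j}4K^{j+1-i}\eta_i\le\varepsilon^2K^{j-J}/50.$$
Since $K\ge8$, we have $\sum_j2\alpha_j\le\varepsilon/20$ and $\sum_j2\sqrt{\eta_j}\le\varepsilon/10$. Lemma 3.4 yields $\mathrm L_1(D,H)\le4\varepsilon/5$. Consequently, if $\mathrm L_1(D,H)\ge\varepsilon$, then some $Z_j$ exceeds its tolerance, and its test rejects with probability at least $1-\delta$. If $D=H$, all tests accept with probability at least $1-\delta$.

The variable $Z_j$ takes $N_j=O(n|\Sigma|(L+1)K^{2j}/\mu)$ values. This also holds for $j=0$, because $Q_0$ is fixed. For every $j$ we thus have
$$\sqrt{N_j}/\eta_j=O\big(\sqrt{n|\Sigma|(L+1)/\mu}\;JK^{J+1}/\varepsilon^2\big).$$
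Finally, $K^{J+1}\le K^2\,2^{\sqrt{h\log K}}$. ∎

Windows and classes can be stored in tries, and the reference laws computed by recursion on $j$, in time polynomial in $\sum_jN_j$. A string $x$ is then processed in $O(J(|x|+1))$ steps. The model need not be exact: by data processing, the test also accepts any source with $\chi^2(D\|H)\le\eta_0/4$.

## 4 Hiding a Change

We now build sources in which the amplification allowed by Lemma 3.3 really occurs. A string is generated in stages, and at each stage it is either flagged or unflagged. Flagged strings stay flagged, and many new ones join them at every stage. Distinguishability forces a flagged string to show a bias. We give the old and new members opposite biases, which cancel on average.

Fix integers $a,J\ge2$ and put $p=2^{-a}$. Let $d_J=1$, and let $d_j=p^{J-1-j}/2$ for $1\le j<J$. With $U$ uniform in $[0,1)$, define the *flags* $f_j=\mathbb 1[U<d_j]$ and $f_0=0$. Set
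$$c_j=f_{j-1}-pf_j\quad(1\le j<J),\qquad c_J=f_{J-1}-\tfrac12 .$$
Then $c_j\ne0$ exactly when $f_j=1$, and
$$\mathbb E[c_j\mid f_j]=0\qquad\text{for }j\ge2.\tag{1}$$

A *layout* of width $m$ and length $\ell>m$ cuts a string $X\in\{0,1\}^\ell$ into nonempty segments $X_1,\dots,X_J$ of prescribed lengths. It also defines *views* $V_j=C_jX_j$ of length at most $m$. Here $C_1$ is empty and $C_{j+1}$ is a prefix of $V_j$ of prescribed length. One should think of $C_j$ as the part of the past that $H$ still remembers.

A *relay* on this layout is a joint law of $X$ and the flags, together with signs $\sigma_j(V_j)\in\{\pm1\}$, such that:

- **(R1)** $f_j$ is a function of $V_j$;
- **(R2)** the law of $X_j$ given the earlier segments depends only on $(C_j,f_{j-1})$.

A *record* of the relay is a tuple $(X,y_1,\dots,y_J)$. Given $X$, the $y_j\in\{\pm1\}$ are independent with means $b_j=\sigma_j(V_j)c_j$.

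**Lemma 4.1.** *To each layout there corresponds a PDFA $H$, and to each relay on it a PDFA $D$, both over $\{0,1,+,-\}$, with the following properties.*

1. *Both have at most $9\ell2^m$ states, generate strings of length at most $3\ell$, and are $p/(4\ell)$-distinguishable.*
2. *For any $n\ge9\ell2^m$, the excess of $H$ is at most $\ell-m$.*
3. $\mathrm L_1(D,H)\ge1/4$.
4. *A randomized map depending only on the layout sends a record of the relay to a string from $D$, and a uniformly random record to a string from $H$.*

*Proof.* The main states of $D$ are the reachable triples $(t,v,b)$, where $t$ counts the bits emitted. During stage $j$, the string $v$ is $C_j$ followed by the part of $X_j$ already emitted, and $b=b_{j-1}$, with $b_0=0$. At $t=\ell$, the string $v$ is empty and $b=b_J$.

Since $f_{j-1}=\mathbb 1[b\ne0]$, condition (R2) shows that the state determines the law of the next bit. By (R1), the state and that bit determine the next state. The register $b$ lies in $\{0,\pm p,\pm(1-p)\}$ for $t<\ell$, and in $\{\pm1/2\}$ for $t=\ell$. For fixed $t$, its values are at least $p$ apart.

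There are at most $(\ell+1)2^{m-1}\le\ell2^m$ pairs $(t,v)$. Give them distinct binary *names* of length $\lceil\log(\ell2^m)\rceil$. In a main state, $D$ *exits* with probability $\rho=1/(2\ell)$, or with probability one if $t=\ell$. Otherwise it emits the next bit of $X$. To exit, it emits a sign of mean $b$, spells the name of $(t,v)$, and stops. Spelling uses one state for each possible remaining suffix, hence fewer than $4\ell2^m$ states. The model $H$ is built in the same way, with uniform bits and $b=0$ throughout. The bounds on size and length follow.

Two main states with the same name differ by at least $\rho p/2$ on the prefix $+$. From any main state, some sign followed by that state's name has probability at least $\rho/2$. This prefix is impossible from a main state with another name, and from a spelling state. Distinct spelling states generate distinct point masses and are at distance one. This proves the first claim.

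Every string generated by $H$ has probability at least $(1-\rho)^\ell2^{-\ell}\rho/2\ge2^{-\ell}/(8\ell)$, which proves the second.

Both automata reach $t=\ell$ with probability $(1-\rho)^\ell\ge1/2$. The exit sign then agrees with the sign of $b_J(X)$ with probability $3/4$ under $D$, and at most $1/2$ under $H$. This proves the third.

For the fourth, draw the exit time independently and cut $X$ there. Append $y_j$, where $j$ is the number of completed segments, using a fair sign if $j=0$. Then append the name. ∎

By the last claim, the following is enough to rule out tests that read $T$ strings. We choose a relay at random, and show that $T$ of its records are at $\mathrm{TV}$ distance less than $1/3$ from $T$ uniform records.

## 5 Long Strings Force Linear Delay

Our first relay remembers one segment at a time and hides the flags in random subsets.

**Theorem 5.1.** *Let $a,m\ge2$ and $J=2+\lfloor(m-2)/a\rfloor$. There is a layout of width $m$ and length $Jm$ for which no test reading $T\le2^m/(40J)$ strings distinguishes $H$ from all the sources of Lemma 4.1 with error probability at most $1/3$.*

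*Proof.* Take segments of length $m$, let every $C_j$ be empty, and put $R=2^m$. The choice of $J$ gives $2\le d_1R\le1/p$. Choose independent uniform subsets $B_j\subseteq\{0,1\}^m$ of size $d_jR$, and independent fair signs $\sigma_j(w)$. Given the flags, draw the segments independently, with $X_j$ uniform in $B_j$ if $f_j=1$ and uniform in its complement otherwise. This is a relay.

Replace $c_1$ by zero. This moves the law of $T$ records by at most $Tpd_1/2\le T/R$, and makes (1) hold for every $j$. Let $\pi$ be the law of the flag vector, with marginals $\pi_j$. For fixed subsets and signs, the density of one record relative to the uniform law is
$$g(X,y)=\frac{\pi(f)}{\prod_j\pi_j(f_j)}\prod_j\big(1+y_j\sigma_j(X_j)c_j\big),\qquad f_j=\mathbb 1[X_j\in B_j].$$

Fix $T$ records. Form a bipartite graph by joining each record to its $J$ *labels* $(j,X_j)$, and suppose that this graph is a forest. Let $\omega$ assign to each label $(j,w)$ in the graph its sign $\sigma_j(w)$ and its *mark* $\mathbb 1[w\in B_j]$. Let $\nu$ be the law under which all signs and marks are independent, with their true marginals. Define
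$$\nu'(\omega)=\nu(\omega)\prod_{\text{records}}g .$$

If we fix one label of a record and average $g$ over its other labels under $\nu$, we obtain 1. Indeed, averaging the other signs removes their factors. Averaging the other marks then leaves $1+y_j\sigma_j(X_j)\mathbb E[c_j\mid f_j]=1$.

Root a component at any label and remove its records one at a time, farthest first, using this identity. It follows that $\nu'$ is a probability law and that each label has the same marginal under $\nu'$ as under $\nu$. Moreover, different components are independent under $\nu'$.

The true law of $\omega$ is $\nu(\omega)\prod_{j<J}\psi_j$, where $\psi_j\ge0$ accounts for the fixed size of $B_j$. Suppose that $k_j\le T$ labels of stage $j$ occur, and that $M_j$ of them are marked. Lemma A.1 gives
$$\psi_j\ge1-\frac{k_j}R-\frac{2(M_j-d_jk_j)^2}{d_j(1-d_j)R}.$$
Under $\nu'$, the variable $M_j$ has mean $d_jk_j$ and variance at most $d_j(1-d_j)\sum_C|C|^2$, where $|C|$ counts the records in component $C$. Put $z=TJ/R\le1/40$. The likelihood ratio of the $T$ records is then
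$$\mathbb E_{\nu'}\prod_{j<J}\psi_j\ \ge\ 1-z-\frac{2J}R\sum_C|C|^2.\tag{2}$$

Now let the records be uniform. The expected number of cycles through $r\ge2$ records is at most $z^r$. So the graph fails to be a forest with probability at most $z^2/(1-z)$. Counting paths in the same way, the component of a given record has expected size at most $1/(1-z)$. Hence $\mathbb E\sum_C|C|^2\le T/(1-z)$.

The $\mathrm{TV}$ distance is the expected positive part of one minus the likelihood ratio. By (2), and including the cost of replacing $c_1$, it is at most
$$\frac TR+\frac{z^2}{1-z}+z+\frac{2z}{1-z}\le5z<\frac13 .\qquad∎$$

## 6 The Exponent Is Sharp

The preceding relay spends $m$ bits on every stage. To match Theorem 3.1 we must spend far fewer, especially at early stages, where flagged strings are rare and need little concealment. We group the stages into *epochs*. A long header selects the strings that will be flagged by the end of an epoch, and short segments then flag them gradually.

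**Theorem 6.1.** *Let $a,k\ge2$ and $m\ge30ak^2$. There is a layout of width $m$ and length at most $m+a(k^4+7k^3)$ for which no test reading*
$$T\le2^{\,m/2+a(k^2-5k)}$$
*strings distinguishes $H$ from all the sources of Lemma 4.1 with error probability at most $1/3$.*

Put $u=ak$ and $J=k^2$. Epoch $e\in\{1,\dots,k\}$ consists of the stages $(e-1)k<j\le ek$. Write $\Delta_e=d_{ek}$, so that
$$2^{-(k-e)u}\le\Delta_e\le2^{-(k-e-1)u}.\tag{3}$$
Given the flags, draw the following *tags* independently.

- For each epoch, draw a tag $\kappa_e$ of $\log(1/\Delta_e)$ bits. It is zero if $f_{ek}=1$, and uniform among nonzero strings otherwise.
- For each stage $j$ of epoch $e$, draw a tag $\beta_j$ of $\log(\Delta_e/d_j)\le u-1$ bits. It is zero if $f_j=1$, uniform among nonzero strings if $f_j=0$ and $f_{ek}=1$, and uniform if $f_{ek}=0$.

An empty tag counts as zero. Thus $f_j=1$ exactly when $\kappa_e$ and $\beta_j$ are both zero.

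Independently, draw uniform *addresses*:

- an index $I$ of $\iota=m-(6k+1)u$ bits;
- for each epoch, an address $A_e$ of $(5k-e)u$ bits;
- for each stage $j$ of epoch $e$, an address $A'_j$ of $2eu$ bits.

The relay is specified by independent uniform tables of pads $P_e(I,A_e)$ and $P'_j(I,A_e,A'_j)$, and of signs $\sigma_j(I,A_e,A'_j)$. The string $X$ begins with $I$. Each epoch contributes the header $(A_e,\kappa_e\oplus P_e)$, followed by $(A'_j,\beta_j\oplus P'_j)$ for each of its stages. The index is part of the first segment, and each header is part of the first segment of its epoch. The context $C_j$ consists of the index and the current header, to the extent that they precede $X_j$.

A view has at most
$$\iota+\big[(5k-e)+(k-e)+2e+1\big]u=m$$
bits. Summing the segment lengths gives $m<\ell\le m+u(k^3+7k^2)$.

For fixed tables, a view determines its two tags, so (R1) holds. The information about the flags contained in earlier segments consists of $f_1,\dots,f_{j-1}$ and, if the current header has been read, $f_{ek}$. The latter is a function of $C_j$. The flags are monotone, so those before $f_{j-1}$ say nothing further about later ones. This gives (R2).

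**Lemma 6.2.** *Condition on the addresses of two records. Suppose they share the index and exactly one epoch address $A_e$. Let $S$ be the set of stages of that epoch at which their stage addresses agree. After averaging over the tables, the Kullback–Leibler divergence of their remaining coordinates from uniform, in nats, is at most $\Delta_e^3\,2^{u|S|}$. It is zero unless $|S|\ge2$ or $S=\{1\}$.*

*Proof.* Write $y_j=\sigma_j\tilde y_j$, where $\tilde y_j$ has mean $c_j$ given the flags, and regard signs as bits. Apart from
$$\vartheta=\big(\kappa_e,(\beta_j,\tilde y_j)_{j\in S}\big),$$
every tag and sign of a record is masked by a table entry that the other record does not use. These coordinates are independent and uniform. The two vectors $\vartheta,\vartheta'$ receive the same uniform mask. The divergence is therefore that of $\vartheta\oplus\vartheta'$ from uniform. Bounding it by the $\chi^2$ divergence and applying Parseval's identity gives
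$$\sum_{\varphi\ne1}\big(\mathbb E\,\varphi(\vartheta)\big)^4,$$
where $\varphi$ ranges over parity characters. There are at most $2^{u|S|}/\Delta_e$ of them.

The tag $\kappa_e$ is uniform. Given any nonzero value of it, all $\beta_j$ and $\tilde y_j$ of the epoch are independent and uniform. Hence $|\mathbb E\,\varphi(\vartheta)|\le\Delta_e$ for every $\varphi\ne1$, which proves the bound.

Finally, $(\kappa_e,\beta_j)$ is uniform for each single $j$. By (1), so is $(\kappa_e,\beta_j,\tilde y_j)$ when $j\ge2$. This proves the last assertion. ∎

*Proof of Theorem 6.1.* The addresses are uniform under both hypotheses. The bound on $T$ gives $T^22^{-\iota}\le2^{(8k-9)u}$.

Since $m\ge30ku$, three records share an index with probability at most
$$T^32^{-2\iota}\le2^{-m/2+15ku-13u}\le2^{-13u}.$$
Each epoch address has at least $4ku$ bits. So two records share an index and two epoch addresses with probability at most $k^22^{-9u}$.

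Outside these two events, the records split into single records and disjoint pairs as in Lemma 6.2, and different groups use disjoint table entries. Single records are uniform, and the divergences of the pairs add.

Put $z_e=k\,2^{u-2eu}\le1/2$. Summing over the sets $S$ that can contribute in epoch $e$, we obtain
$$\sum_S2^{(u-2eu)|S|}\le2^{4u(1-e)}.$$
Indeed, for $e\ge2$ the sum is at most $\sum_{r\ge2}z_e^r/r!\le z_e^2$, and $k\le2^u$. For $e=1$ it is at most $\exp(z_1)-1\le1$.

By (3), the expected total divergence outside the two events is at most
$$\frac{T^22^{-\iota}}2\sum_{e=1}^k2^{u[-(5k-e)-3(k-e-1)+4(1-e)]}=\frac{T^22^{-\iota}}2\,k\,2^{(7-8k)u}\le\frac k2\,2^{-2u}\le\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the $\mathrm{TV}$ distance is at most $1/8+2^{-13u}+k^22^{-9u}<1/3$. ∎

### 6.1 Proof of Theorems 2.2 and 2.3

In Theorem 2.2, both $\log\log n$ and $\log(1/\mu)$ are $o(G)$. The upper bounds therefore follow from Theorem 3.1 and Lemma A.2. For the lower bounds take
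$$m=\lfloor\log n-3\log\log n\rfloor,\qquad a=\lfloor\log(1/\mu)-2\log\log n\rfloor .$$
Both layouts used below have $\ell=o(\log^2n)$. For large $n$, their automata thus have at most $n$ states, have $L\le\log^3n$, and are $\mu$-distinguishable.

For the first claim, let $k$ be the largest integer with $a(k^4+7k^3)\le h$. Then $k\to\infty$ and $a(k^2-5k)=(1-o(1))G$. Also $30ak^2\le30G\le m$, so Theorem 6.1 applies.

For the second claim, use Theorem 5.1. Its model has excess at most
$$m+m^2/a=(1+o(1))\log^2n/\log(1/\mu)\le h.$$

The upper bound in Theorem 2.3 follows from Theorem 3.1 and the remark after Definition 2.1. For the lower bound, use Theorem 5.1 with the same $m$ and with $a=\lfloor\log\log n\rfloor$. Then $\ell=O(\log^2n/\log\log n)$, and $p/(4\ell)\ge(\log n)^{-3}$ for large $n$. ∎

## 7 Conclusions and Future Work

Every significant change to a distinguishable PDFA can be detected, and for short strings about $\sqrt n$ examples are enough. The saving decreases at the rate $2^{\sqrt{h\log(1/\mu)}}$ as strings become more informative, and it is gone at polylogarithmic lengths. Beyond that point, a complete detector is essentially no faster in the worst case than a learner with unlimited time.

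Three questions remain open. First, we have not determined the exact exponent when $G/\log n$ lies between $1/31$ and $2$. Second, our test needs a model that is close to the old source in $\chi^2$ divergence, and it would be useful to know the optimal delay when only a limited sample of that source is available. Third, we have not tried to minimize memory. Sketches for the window statistics might reduce it at a moderate cost in delay.

## A Technical Results

### A.1 Sampling Without Replacement

The following is a pointwise comparison of the kind studied by Diaconis and Freedman (1980).

**Lemma A.1.** *Let $B$ be a uniform subset of size $dR\ge2$ of a set of size $R$, where $d\le1/2$. Fix $k\le R/2$ points and prescribe which $M$ of them lie in $B$. This pattern has probability $\psi\,d^M(1-d)^{k-M}$, where*
$$\psi\ge1-\frac kR-\frac{2(M-dk)^2}{d(1-d)R}.$$

*Proof.* If $M>dR$, then $M-dk\ge dR/2$ and the right-hand side is negative. Otherwise put
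$$x=\frac kR,\qquad x_1=\frac M{dR},\qquad x_0=\frac{k-M}{(1-d)R}.$$
These lie in $[0,1]$, and $x=dx_1+(1-d)x_0$. With $F(N,r)=\sum_{i=0}^{r-1}\ln(1-i/N)$ we have
$$\ln\psi=F(dR,M)+F((1-d)R,k-M)-F(R,k).$$

Let $\Phi(y)=\int_0^y\ln(1-s)\,ds=-(1-y)\ln(1-y)-y$. The integrand is decreasing, so $F(N,r)\ge N\Phi(r/N)$ and $F(R,k)\le R\Phi(x)-\ln(1-x)$. Write $w_1=d$ and $w_0=1-d$. Using $\ln t\le t-1$,
$$\ln\frac{\psi}{1-x}\ge-R\sum_iw_i(1-x_i)\ln\frac{1-x_i}{1-x}\ge-R\sum_iw_i\frac{(x_i-x)^2}{1-x}=-\frac{(M-dk)^2}{d(1-d)R(1-x)}.$$
The claim follows from $x\le1/2$ and $(1-x)e^{-t}\ge1-x-t$ for $t\ge0$. ∎

### A.2 A Test with Nearly Linear Sample Size

We include the standard covering argument for completeness.

**Lemma A.2.** *If $D$ is promised to have at most $n$ states, there is a test that reads $O\big(\varepsilon^{-2}\big(n|\Sigma|\log(2n|\Sigma|(L+1)/\varepsilon)+\log(1/\delta)\big)\big)$ strings.*

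*Proof.* Truncate each $x\xi$ after $\ell=\lceil16(L+1)/\varepsilon\rceil$ symbols. Under $H$ this shortens a string with probability at most $\varepsilon/16$, so it lowers $\mathrm{TV}(D,H)$ by at most that amount.

Round each emission distribution of $D$ to a fixed grid, with $\mathrm{TV}$ error at most $\varepsilon/(16\ell)$. This moves the truncated law by at most $\varepsilon/16$. The rounded automaton belongs to a fixed family of size $\exp(O(n|\Sigma|\log(n|\Sigma|\ell/\varepsilon)))$.

For each member of the family, consider the event on which its truncated law exceeds that of $H$. If $\mathrm L_1(D,H)\ge\varepsilon$, then $D$ and $H$ differ by at least $\varepsilon/2-3\varepsilon/16>\varepsilon/4$ on one of these events. By Hoeffding's inequality and a union bound, the stated number of strings estimates the probabilities of all of them to within $\varepsilon/8$, with probability $1-\delta$. ∎
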